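# A Corrected Finite-Time Feasibility Theorem for Distributed Primal Decomposition, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Camisa and Notarstefano (2019) state, without proof, that their distributed algorithm reaches a feasible point in finite time for problems with compact nonconvex local sets, convex costs and $S$ convex coupling constraints. As stated, the theorem is false: we give a counterexample with quadratic costs and linear coupling. The fault lies in an auxiliary claim, namely that at most $S+1$ agents lie outside their local sets at the solution of the convexified problem. We give a short, self-contained proof of the theorem for every instance in which this claim holds, and we prove the claim for a class that includes all affine costs and coupling functions. The proof keeps the assumption that the restricted convexified problem has a unique solution, but needs neither Slater's condition nor square-summable step-sizes. For affine coupling and arbitrary continuous costs, a lifted and randomly perturbed variant of the algorithm has the guarantee almost surely, provided the restricted problem is feasible.

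**Keywords:** Distributed optimization; primal decomposition; nonconvex constraints

## 1. INTRODUCTION

When many systems with nonconvex local constraints share a few resources, even finding a feasible point is a difficult task for a network. The algorithm DiP-Nonconvex of Camisa and Notarstefano (2019), a paper cited below as CN, lets the agents negotiate resource allocations for a convexified problem with tightened coupling constraints. Each agent then converts its allocation into a point of its own nonconvex set. The main result of CN, Theorem 7, asserts that these points are jointly feasible after finitely many iterations. CN contains no proofs.

Earlier work falls into two groups. The first concerns convexification of separable problems. Aubin and Ekeland (1976) bound the duality gap through the Shapley–Folkman lemma, while Udell and Boyd (2016) and Dubois-Taine and d'Aspremont (2024) construct points attaining such bounds. For mixed-integer linear programs (MILPs), Vujanic et al. (2016) and Falsone et al. (2019) obtain feasibility by tightening the coupling constraints.

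The second group concerns distributed primal decomposition. The allocation update comes from Notarnicola and Notarstefano (2019) and is analyzed as a subgradient method in Camisa et al. (2021). It is applied to MILPs in Camisa et al. (2018, 2022); see also the thesis Camisa (2021), whose full text we have not compared with this note. The closest proved result we know is Theorem IV.7 of Camisa et al. (2022), for MILPs. It builds on a cited theorem about vertices, a cited equivalence with a master problem, and convergence of the allocations to an optimal one. The analyses of this update rest in turn on an exact penalty theorem and on subgradient convergence theorems.

The contributions of this note are the following.

1. Theorem 7 of CN cannot be proved as printed, because it is false (Proposition 12).
2. Under a subset of its hypotheses, we bound the eventual violation of the coupling constraints (Theorem 9). The bound gives the full conclusion of CN whenever at most $S+1$ agents lie outside their local sets at the solution of the restricted convexified problem. Proposition 2 of CN claims that this always happens. We prove it under a flatness condition that all affine data satisfy.
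3. For affine coupling functions, a modified algorithm has the guarantee almost surely for all continuous costs, if the restricted problem is feasible. For nonlinear coupling, it needs a different feasibility assumption (Corollary 11).

The proof of Theorem 9 uses none of the results listed above. The simplification is that the allocations only have to stay near an explicit polytope, at a distance proportional to the margin $\delta$ already present in the algorithm. This margin absorbs the error of an inexact penalty as well as that of the iteration. One compactness argument and one distance estimate then suffice.

The individual devices are known. Using $\delta$ to absorb the allocation error is due to Camisa et al. (2018, 2022). Proposition 5 is the usual dependence argument behind Shapley–Folkman bounds. Lemma 7 adapts the classical limit argument for penalty methods (Bertsekas, 1999), and Lemma 8 adapts the classical argument for divergent step-sizes (Shor, 1985). The norm in Section 4 plays the role of the edge variables of Camisa et al. (2021).

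Section 2 describes the problem and the algorithm, and Section 3 treats the recovery of nonconvex solutions. Section 4 proves finite-time feasibility. Section 5 contains the counterexamples.

## 2. OPTIMIZATION SET-UP AND PRELIMINARIES

### 2.1 Nonconvex Problem

The agents $1,\dots,N$ are the nodes of a fixed, connected, undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. Their problem is

$$
\min\ f(x):=\sum_{i} f_i(x_i)\quad\text{subj. to}\quad \sum_{i} g_i(x_i)\le 0,\qquad x_i\in X_i\ \ \forall i, \tag{1}
$$

with $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^S$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

**Assumption 1.** Each $X_i$ is nonempty and compact. Each $f_i$ and each component of each $g_i$ is convex. □

In particular, these functions are continuous and the sets $C_i:=\operatorname{conv}(X_i)$ are compact.

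### 2.2 Restricted Convex Problem

For scalars $\sigma\ge0$ and $\delta>0$, consider

$$
\min\ f(x)\quad\text{subj. to}\quad \sum_i g_i(x_i)\le-(\sigma+\delta)\mathbf 1,\qquad x_i\in C_i\ \ \forall i. \tag{2}
$$

**Assumption 2.** Problem (2) has exactly one optimal solution $x^\star$. □

Write $f^\star=f(x^\star)$ and $I=\{i: x_i^\star\notin X_i\}$. Define $L_i\in\mathbb R^S$ and $\sigma_i\ge0$ by

$$
[L_i]_s=\min_{z\in C_i}[g_i(z)]_s,\qquad \sigma_i=\min_{z\in X_i}\max_s\,[g_i(z)-L_i]_s ,
$$

and let $x_i^{\rm L}\in X_i$ attain the second minimum. The restriction chosen in CN is

$$
\sigma=(S+1)\max_i\sigma_i. \tag{3}
$$

### 2.3 Algorithm Review

Let $H$ be the set of allocations $y=(y_1,\dots,y_N)\in\mathbb R^{SN}$ with $\sum_i y_i=-(\sigma+\delta)\mathbf 1$. For $M>0$, put

$$
p_i^M(y_i)=\min\{f_i(z)+M\rho:\ z\in C_i,\ \rho\ge0,\ g_i(z)\le y_i+\rho\mathbf 1\} \tag{4}
$$

and $p^M(y)=\sum_i p_i^M(y_i)$. The minimum is attained, and a Lagrange multiplier exists because a large $\rho$ makes the allocation constraint strict.

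DiP-Nonconvex starts from any $y^0\in H$. At time $t$, agent $i$ takes any multiplier of (4) at $y_i^t$, that is, a vector $\mu_i^t\ge0$ with

$$
p_i^M(y_i^t)\le f_i(z)+M\rho+(\mu_i^t)^\top\big(g_i(z)-y_i^t-\rho\mathbf 1\big)\qquad\forall z\in C_i,\ \rho\ge0. \tag{5}
$$

It then updates its allocation by

$$
y_i^{t+1}=y_i^t+\alpha^t\sum_{j\in\mathcal N_i}(\mu_i^t-\mu_j^t). \tag{6}
$$

Since the graph is undirected, $y^t\in H$ for all $t$.

**Assumption 3.** The step-sizes satisfy $\alpha^t\ge0$, $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$. □

The output $x_i^t$ is produced by the first of the following steps that succeeds.

- (a) Minimize $f_i$ over $\{z\in C_i: g_i(z)\le y_i^t\}$, and return the computed minimizer if it lies in $X_i$. If the set is empty, a case CN leaves implicit, the step fails.
- (b) Return any $z\in X_i$ with $g_i(z)\le y_i^t$.
- (c) Return any $z\in X_i$ with $g_i(z)\le y_i^t+\rho\mathbf 1$, where $\rho$ is as small as possible.

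In all three cases,

$$
x_i^t\in X_i,\qquad g_i(x_i^t)\le y_i^t+r_i^t\mathbf 1, \tag{7}
$$

where $r_i^t$ is the least $\rho\ge0$ such that $g_i(z)\le y_i^t+\rho\mathbf 1$ for some $z\in X_i$.

Theorem 7 of CN assumes Assumptions 1–3 and the choice (3). It also assumes that (1) is feasible, that (2) has a strictly feasible point (Slater's condition), and that $\sum_t(\alpha^t)^2<\infty$. It asserts that, for a sufficiently large $M$, the vector $x^t$ is feasible for (1) for all large $t$.

## 3. RECOVERY OF A NONCONVEX SOLUTION

### 3.1 Number of Agents Outside Their Sets

Convexity and uniqueness do not bound $|I|$, as Section 5 shows. The following condition does.

**Assumption 4 (flatness).** For each $i$, every point of $C_i\setminus X_i$ is the midpoint of a nondegenerate segment in $C_i$ on which $f_i$ and $g_i$ are affine. □

A point of $C_i\setminus X_i$ is never an extreme point of $C_i$. Hence affine $f_i$ and $g_i$ satisfy the condition for every $X_i$. An agent with convex $X_i$ satisfies it for all $f_i$ and $g_i$.

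**Proposition 5.** Under Assumptions 1, 2 and 4, $|I|\le S$.

*Proof.* For $i\in I$, flatness gives $v_i\ne0$, $a_i\in\mathbb R^S$ and $b_i\in\mathbb R$ such that, for $|\theta|\le1$,

$$
x_i^\star+\theta v_i\in C_i,\qquad g_i(x_i^\star+\theta v_i)=g_i(x_i^\star)+\theta a_i,\qquad f_i(x_i^\star+\theta v_i)=f_i(x_i^\star)+\theta b_i .
$$

If $|I|>S$, there are $\theta_i\in[-1,1]$, not all zero, with $\sum_{i\in I}\theta_ia_i=0$. Reversing all signs if necessary, we have $\sum_{i\in I}\theta_ib_i\le0$. Replacing $x_i^\star$ by $x_i^\star+\theta_iv_i$ for $i\in I$ gives a second optimal solution of (2), a contradiction. □

### 3.2 Violation of the Coupling Constraints

The allocations that cover the resource usage of $x^\star$ form the polytope

$$
Y^\star=\{y\in H:\ y_i\ge g_i(x_i^\star)\ \ \forall i\}.
$$

It is nonempty because $x^\star$ is feasible for (2).

**Lemma 6.** Under Assumptions 1 and 2, for every $t$ and every $\bar y\in Y^\star$,

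$$
\sum_i g_i(x_i^t)\le\Big(\sum_{i\in I}\sigma_i-\sigma-\delta+\sum_i\|y_i^t-\bar y_i\|_\infty\Big)\mathbf 1 .
$$

*Proof.* For $i\notin I$, the point $x_i^\star\in X_i$ satisfies $g_i(x_i^\star)\le\bar y_i$. Thus $r_i^t\le\|y_i^t-\bar y_i\|_\infty$.

For $i\in I$, the point $x_i^{\rm L}\in X_i$ satisfies
$$g_i(x_i^{\rm L})\le L_i+\sigma_i\mathbf 1\le g_i(x_i^\star)+\sigma_i\mathbf 1\le\bar y_i+\sigma_i\mathbf 1.$$
Thus $r_i^t\le\sigma_i+\|y_i^t-\bar y_i\|_\infty$.

Now sum (7) over $i$ and use $y^t\in H$. □

## 4. ANALYSIS OF THE DISTRIBUTED ALGORITHM

### 4.1 Allocations Stay Near the Polytope

Let $\Lambda$ be the Kronecker product of the graph Laplacian with the $S\times S$ identity, so that (6) reads $y^{t+1}=y^t+\alpha^t\Lambda\mu^t$. By connectivity, $\Lambda$ is positive definite on its range $H_0=\{v:\sum_iv_i=0\}$. Equip $H_0$ with the inner product $\langle u,v\rangle=u^\top\Lambda^\dagger v$, where $\Lambda^\dagger$ is the pseudoinverse, and with the associated norm $\|\cdot\|$. Then

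$$
\langle\Lambda\mu,v\rangle=\mu^\top v\qquad\forall\mu\in\mathbb R^{SN},\ v\in H_0. \tag{8}
$$

For $y\in H$, let $d(y)=\min_{\bar y\in Y^\star}\|y-\bar y\|$.

**Lemma 7.** Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there are $M_0,\eta>0$ such that every $M\ge M_0$ satisfies

$$
p^M(y)\ge f^\star+\eta\qquad\text{for all } y\in H \text{ with } d(y)\ge\varepsilon. \tag{9}
$$

*Proof.* Suppose not. Then for each integer $k\ge1$ there are $M_k\ge k$, a point $w^k\in H$ with $d(w^k)\ge\varepsilon$, and $z_i^k\in C_i$, $\rho_i^k\ge0$ such that

$$
f(z^k)+M_k\sum_i\rho_i^k\le f^\star+\frac1k,\qquad g_i(z_i^k)\le w_i^k+\rho_i^k\mathbf 1 . \tag{10}
$$

Since $f$ is bounded on $\prod_iC_i$, we get $\rho_i^k\to0$. The vectors $w_i^k\ge L_i-\rho_i^k\mathbf 1$ are bounded below and have a fixed sum over $i$, so they are bounded.

Let $(z,w)$ be a limit point of $(z^k,w^k)$. Then $z_i\in C_i$, $w\in H$, $g_i(z_i)\le w_i$ and $f(z)\le f^\star$. So $z$ solves (2), and $z=x^\star$ by uniqueness. Hence $w\in Y^\star$, which contradicts $d(w)\ge\varepsilon$. □

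**Lemma 8.** Let Assumptions 1–3 hold, and let $\varepsilon,\eta,M>0$ satisfy (9). Then $d(y^t)<2\varepsilon$ for all large $t$.

*Proof.* Letting $\rho\to\infty$ in (5) gives $\|\mu_i^t\|_1\le M$. So there is a constant $K$ with $\|\Lambda\mu^t\|\le K$ for all $t$.

Write $d_t=d(y^t)$, and let $\bar y\in Y^\star$ be nearest to $y^t$. Take $z=x_i^\star$ and $\rho=0$ in (5), use $g_i(x_i^\star)\le\bar y_i$, and sum over $i$. This gives

$$
p^M(y^t)-f^\star\le(\mu^t)^\top(\bar y-y^t).
$$

Together with (8), it yields

$$
d_{t+1}^2\le\|y^t-\bar y+\alpha^t\Lambda\mu^t\|^2\le d_t^2-2\alpha^t\big(p^M(y^t)-f^\star\big)+(\alpha^tK)^2 .
$$

Choose $t_0$ such that $\alpha^tK^2\le\eta$ and $\alpha^tK\le\varepsilon$ for $t\ge t_0$. For such $t$:

- if $d_t\ge\varepsilon$, then $d_{t+1}^2\le d_t^2-\eta\alpha^t$ by (9);
- if $d_t<\varepsilon$, then $d_{t+1}\le d_t+\alpha^tK<2\varepsilon$.

Since $\sum_t\alpha^t=\infty$, the first case cannot hold for all $t\ge t_0$. Once the second case has occurred, the two cases keep $d_t<2\varepsilon$ by induction. □

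### 4.2 Finite-Time Feasibility

**Theorem 9.** Let $\sigma\ge0$ and $\delta>0$, and let Assumptions 1–3 hold. There is $M_0$ such that, for every $M\ge M_0$ and every $y^0\in H$, each run of DiP-Nonconvex has a time $T$ with

$$
x_i^t\in X_i\ \ \forall i,\qquad \sum_i g_i(x_i^t)\le\Big(\sum_{i\in I}\sigma_i-\sigma\Big)\mathbf 1\qquad\forall t\ge T. \tag{11}
$$

In particular, $x^t$ is feasible for (1) for all $t\ge T$ in each of the following cases:

- (i) $\sigma$ is given by (3) and $|I|\le S+1$;
- (ii) $\sigma\ge S\max_i\sigma_i$ and Assumption 4 holds, as it does when all $f_i$ and $g_i$ are affine.

*Proof.* By equivalence of norms, there is $\varepsilon>0$ such that $v\in H_0$ and $\|v\|<2\varepsilon$ imply $\sum_i\|v_i\|_\infty\le\delta$. Take $M_0$ from Lemma 7. By Lemma 8, for every large $t$ some $\bar y\in Y^\star$ satisfies $\sum_i\|y_i^t-\bar y_i\|_\infty\le\delta$. Then (7) and Lemma 6 give (11).

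The right-hand side of (11) is nonpositive in case (i) by (3), and in case (ii) by Proposition 5. □

Case (i) is Theorem 7 of CN, with the conclusion of their Proposition 2 for problem (2) as a hypothesis and without their three additional assumptions.

**Remark 10.** The explicit threshold for $M$ mentioned in CN also follows. Suppose that (2) has a Lagrange multiplier $\mu^\star\ge0$, as it does under Slater's condition, and fix $M>\|\mu^\star\|_1$. Repeat the proof of Lemma 7 with $M_k=M$. The multiplier inequality and the second part of (10) give

$$
f^\star\le f(z^k)+(\mu^\star)^\top\Big(\sum_ig_i(z_i^k)+(\sigma+\delta)\mathbf 1\Big)\le f(z^k)+\|\mu^\star\|_1\sum_i\rho_i^k .
$$

Hence $(M-\|\mu^\star\|_1)\sum_i\rho_i^k\le1/k$, so again $\rho_i^k\to0$, and the rest of that proof is unchanged. Thus, for this $M$, every $\varepsilon>0$ admits an $\eta>0$ satisfying (9). Therefore $d(y^t)\to0$, and the conclusions of Theorem 9 hold for this $M$. □

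### 4.3 A Variant for General Data

Any instance becomes linear when cost and resource usage are taken as the variables, as in Aubin and Ekeland (1976). Uniqueness can then be obtained by a random perturbation of the cost (compare Udell and Boyd, 2016; Camisa et al., 2022).

Let the $X_i$ be nonempty and compact, and let $f_i$ and $g_i$ be merely continuous. Put $W_i=\{(f_i(z),g_i(z)):z\in X_i\}$. For $c=(c_1,\dots,c_N)\in\mathbb R^{SN}$, consider

$$
\min\ \sum_i(\phi_i+c_i^\top\gamma_i)\quad\text{subj. to}\quad\sum_i\gamma_i\le0,\qquad(\phi_i,\gamma_i)\in W_i\ \ \forall i. \tag{12}
$$

The *lifted algorithm* is DiP-Nonconvex applied to (12), with agent $i$ returning any $x_i^t\in X_i$ that maps to its output in $W_i$. Its local problems involve $\operatorname{conv}(W_i)$, which may be harder to describe than $C_i$. Let $\hat\sigma_i$ denote the constants $\sigma_i$ of problem (12).

**Corollary 11.** Let Assumption 3 hold, and let $\sigma\ge S\max_i\hat\sigma_i$ and $\delta>0$. Suppose that

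$$
\sum_i\gamma_i\le-(\sigma+\delta)\mathbf 1\quad\text{for some }\gamma_i\in\operatorname{conv}\big(g_i(X_i)\big). \tag{13}
$$

Then, for Lebesgue-almost every $c$ and all sufficiently large $M$, the output of the lifted algorithm is feasible for (1) for all large $t$. If the $g_i$ are affine, then $\hat\sigma_i=\sigma_i$, and (13) is equivalent to feasibility of (2).

*Proof.* Problem (12) has compact local sets and linear data. By Theorem 9(ii), it suffices to show that its restricted convexification has a unique solution for almost every $c$.

The feasible set of that problem is compact, independent of $c$, and nonempty by (13). Its optimal value $V(c)$ is therefore a finite concave function on $\mathbb R^{SN}$. Such a function is differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5).

The $\gamma$-part of any optimal solution is a supergradient of $V$ at $c$, so it is unique wherever $V$ is differentiable. Each $\phi_i$ is then the least number with $(\phi_i,\gamma_i)\in\operatorname{conv}(W_i)$, so it is unique too.

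The last assertion follows from $\operatorname{conv}(g_i(X_i))=g_i(C_i)$ for affine $g_i$. □

Thus, for affine coupling, as in the control problem that motivates CN, the hypotheses of CN suffice for the lifted algorithm. The perturbation $c$ can be drawn from an arbitrarily small box.

## 5. COUNTEREXAMPLES

**Proposition 12.** For every $N\ge16$ there is an instance, with $S=2$, strongly convex quadratic costs and affine coupling, that satisfies all hypotheses of Theorem 7 of CN and has the following property. For every connected graph, every $M>0$, every $y^0\in H$ and all step-sizes satisfying Assumption 3, every run of DiP-Nonconvex is infeasible for (1) for all large $t$.

*Proof.* For all $i$, take

$$
X_i=\{0,1\},\qquad f_i(z)=\big(z-\tfrac25\big)^2,\qquad g_i(z)=\big(z-\tfrac35,\ \tfrac15-z\big).
$$

The coupling constraints read $N/5\le\sum_ix_i\le3N/5$, so (1) is feasible. We have $g_i(z)-L_i=(z,1-z)$, so $\sigma_i=1$ and (3) gives $\sigma=3$. Choose $\delta=N/5-31/10>0$, so that $\sigma+\delta=N/5-1/10$.

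The point with all entries $2/5$ is the unique unconstrained minimizer of $f$. Since $g_i(2/5)=-\frac15\mathbf 1$, it is strictly feasible for (2). Hence Assumption 2 and Slater's condition hold, and $\mu^\star=0$ is a multiplier.

The total slack at $x^\star$ is $1/10$ in each constraint, so every entry of every point of $Y^\star$ lies in $[-\frac15,-\frac1{10}]$. By Remark 10, for every $M>0$, all entries of $y^t$ eventually lie in $(-\frac14,-\frac1{20})$.

For such an allocation, the points $z=0$ and $z=1$ require the respective violations

$$
\tfrac15-[y_i^t]_2\in\big(\tfrac14,\tfrac9{20}\big)\qquad\text{and}\qquad\tfrac25-[y_i^t]_1>\tfrac9{20}.
$$

Steps (a) and (b) therefore fail, and step (c) must return $x_i^t=0$. This happens for every agent, so the second coupling constraint is violated by $N/5$. □

Here $|I|=N$. The unrestricted convexification has the same solution, so Proposition 2 of CN fails as well.

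The failure can also be checked without Section 4. For any restriction $0<\sigma+\delta<N/5$, start from $y_i^0=-\beta\mathbf 1$ with $\beta=(\sigma+\delta)/N$. The allocation constraints in (4) are inactive at the optimum $(z,\rho)=(2/5,0)$, so all multipliers vanish and the allocations never move. The points $0$ and $1$ require violations $\frac15+\beta$ and $\frac25+\beta$, so every agent returns $0$ at every iteration. In particular, replacing $S+1$ in (3) by another factor independent of $N$ does not repair the theorem.

**Remark 13.** Linear costs do not suffice if the coupling is nonlinear. Let $S=1$ and $N\ge5$. For $i<N$, take $X_i=\{-1,1\}$, $f_i=0$ and $g_i(z)=z^2-1$. For the last agent, take $X_N=[0,N]$, $f_N(z)=-z$ and $g_N(z)=z$.

Then (1) is feasible and (3) gives $\sigma=2$. With $\delta=1$, problem (2) is strictly feasible at the origin. Its unique solution is $(0,\dots,0,N-4)$, with multiplier $\mu^\star=1$, and $Y^\star=\{(-1,\dots,-1,N-4)\}$.

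For every $M>1$, Remark 10 and step (a) give $x_N^t=y_N^t$ for large $t$, with $y_N^t\to N-4$. Every other agent has $g_i(x_i^t)=0$. Hence $\sum_ig_i(x_i^t)\to N-4>0$. □

## 6. CONCLUSIONS

The finite-time feasibility theorem of CN is false for general convex costs and coupling functions. It is true, with a short proof, whenever the unique solution of the restricted convexified problem has at most $S+1$ components outside their local sets, and in particular for affine data. For affine coupling and arbitrary continuous costs, lifting and a generic perturbation restore the guarantee whenever the restricted problem is feasible.
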